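# Local likelihood inference for non-simplified pair-copula constructions in any fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-based local likelihood estimator of a conditional copula parameter is known to be pointwise consistent in trivariate pair-copula constructions (PCCs) with Lipschitz scores. This paper treats every conditional edge of a given regular vine of arbitrary fixed dimension. The pair-copulas belong to known smooth one-parameter families whose scores may be unbounded, and their parameters are Hölder functions of the conditioning variables. For suitable bandwidths, the stepwise estimator is uniformly consistent on interior compact sets. Under an explicit relation between the Hölder exponents, it is also rate-optimal and has the same Normal limit as if the margins and lower trees were known. A corrected estimator attains the optimal pointwise rate without this relation when the edge is Clayton, Joe, Frank with nonzero parameter, or Gumbel–Hougaard with irrational parameter. An example shows that no estimator can do so for all families.

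*AMS subject classifications:* 62G05, 62G20, 62H05, 62H12

*Keywords:* Conditional copulas; Local likelihood; Minimax rates; Oracle property; Ranks; Vines

## 1. Introduction

A pair-copula construction (PCC), or vine copula, assembles a multivariate distribution from bivariate copulas arranged in a sequence of trees [1,5]. Beyond the first tree these copulas are conditional, and their parameters generally vary with the conditioning variables. In dimension four, for example, a model may involve three constants $\theta_{12},\theta_{23},\theta_{34}$, two curves $\theta_{13|2}(x_2),\theta_{24|3}(x_3)$, and a surface $\theta_{14|23}(x_2,x_3)$. The surface is estimated from pseudo observations that are computed from the two fitted curves. Nonparametric errors thus pass from one tree to the next.

Acar, Genest and Nešlehová [4] proposed a local likelihood method for the trivariate case, where this difficulty does not yet arise. Their Theorem 1 states that the rank-based likelihood equations have a consistent root at each interior point. It requires Lipschitz, hence bounded, scores, which excludes the Gaussian, Clayton and Gumbel–Hougaard families. The limiting distribution and the extension to larger vines are left open there.

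More is known about a single conditional copula. Bias and variance formulas with known margins are given in [3], and pointwise asymptotic normality with kernel estimates of the conditional margins is proved in [2]. Muia [16] obtains uniform rates for several covariates, assuming known conditional margins and a bounded log-density. For whole vines, asymptotic theory is available under the simplifying assumption, both for parametric [11,13] and nonparametric [17] pair-copulas. Spline methods for varying pair-copulas are developed in [19,21]. None of these papers gives a limit theory for a local likelihood fit that rests on other local likelihood fits.

Such a theory is provided here, for smooth one-parameter families that include the usual ones, and on compact sets where the margins have continuous positive densities. Suppose that edge $e$ has $k_e$ conditioning variables and a parameter function with Hölder exponent $s_e$. Theorem 1 shows that the global maximizer of the local likelihood over a compact coefficient set is uniformly consistent, and that the noise from lower trees largely averages out. With suitable bandwidths, the estimator is then equivalent to an oracle that knows the margins and the lower trees, provided that

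$$k_f/s_f<1+k_e/s_e \tag{1}$$

for each conditional edge $f$ on which $e$ depends. This holds throughout the vine when the exponents are equal. Theorem 2 shows that for four Archimedean families, with restrictions on the parameter in two of them, a corrected estimator attains the optimal pointwise rate however small the exponents $s_f>0$ are.

Sections 2 and 3 describe the model and the estimator. The two theorems are proved in Sections 4 and 5, lower bounds are given in Section 6, and Section 7 concludes. Regularity conditions are listed in Appendix A, and the lemmas are proved in Appendix B.

Throughout, $\Lambda(z)=1/(1+e^{-z})$, and $C$ denotes a constant that may change from line to line. A function $\varphi(z,t)$ of vectors $z$ and $t$ is called *tame* if it is infinitely differentiable and if it and each of its partial derivatives are bounded by a polynomial in $|z|$ when $t$ ranges over a compact set. Tameness is preserved by sums, products and the substitution of tame functions for coordinates of $z$. Finally, $Y_n=\tilde O(a_n)$ means that $\Pr\{|Y_n|\le a_n(\ln n)^C\}\to1$ for some $C$.

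## 2. Multivariate PCCs

Let $X=(X_1,\dots,X_d)$ have continuous margins $F_j$, and set $U_j=F_j(X_j)$ and $Z_j=\Lambda^{-1}(U_j)$. Each edge $e=(a,b;D)$ of a regular vine consists of an unordered pair $a,b$ and a conditioning set $D=D_e$ of size $k_e$. The copula density is

$$\prod_{e=(a,b;D)}c_e\{u_{a|D},u_{b|D};\theta_e(x_D)\},\qquad u_{a|D}=\Pr(U_a\le u_a\mid X_D=x_D).$$

Given $X_D=x_D$, the pair $(U_{a|D},U_{b|D})$ has distribution $C_e\{\cdot\,;\theta_e(x_D)\}$. Write $\eta_e=g_e(\theta_e)$ for a link function $g_e$, and set

$$\ell_e(z_1,z_2,t)=\ln c_e\{\Lambda(z_1),\Lambda(z_2);g_e^{-1}(t)\},\qquad V_e=(\Lambda^{-1}(U_{a|D}),\Lambda^{-1}(U_{b|D})).$$

The following facts are standard [5,7]. If $D\neq\emptyset$, then $e$ has two *parents* in the preceding tree, of the form $(a,j;D\setminus j)$ and $(b,j';D\setminus j')$ with $j,j'\in D$. If $f$ is the first of them, then

$$U_{a|D}=h_f\{U_{a|D\setminus j},U_{j|D\setminus j};\theta_f(X_{D\setminus j})\}, \tag{2}$$

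where $h_f$ is the derivative of $C_f$ in the argument corresponding to $j$. The same holds for $U_{b|D}$. The set $D$ is either a singleton or the set of all indices of some edge, and every edge but the last is a parent.

Write $f\prec e$ if $f$ is an *ancestor* of $e$, i.e., a parent, a parent of a parent, and so on. In that case $D_f\subsetneq D_e$. Let $\gamma=(\eta_f(X_{D_f}))_{f\prec e}$, and let $O_D=\prod_{j\in D}O_j$, where the intervals $O_j$ are those of condition (B1).

**Lemma 1.** *Assume* (A1)–(A2) *and* (B1)–(B2).

(a) *One has $V_e=G_e(Z_{D\cup\{a,b\}},\gamma)$, where the map $G_e$ obtained by iterating* (2) *is tame.*

(b) *If $(a,j;D')$ is an edge, the conditional density of $U_a$ given $X_{D'\cup j}$ is at most $\exp\{C(1+|Z_{D'\cup j}|)^C\}$.*

(c) *On $O_D$, the vector $X_D$ has a continuous positive density $\pi_D$.*

## 3. Inference for general PCCs

From here on, $X_1,\dots,X_n$ denotes a random sample of vectors, with subvectors $X_{Di}$. Let $\hat U_{ji}$ be the componentwise ranks divided by $n+1$, and put $\hat Z_{ji}=\Lambda^{-1}(\hat U_{ji})$.

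Suppose that the ancestors of $e$ have been fitted, and drop the subscript $e$ when no confusion can arise. Restrict $Z_i$ and $\hat Z_i$ to the coordinates in $D\cup\{a,b\}$. On the logistic scale, the pseudo observations are

$$\hat V_i=G_e(\hat Z_i,\hat\gamma_i),\qquad \hat\gamma_i=(\hat\eta_f(X_{D_fi}))_{f\prec e}.$$

Let $q(y)$ list the monomials of degree at most $p_e$ in $y\in\mathbb R^k$, starting with $1$. Given a kernel $K$, a bandwidth $\lambda=\lambda_e$ and $x\in\mathbb R^k$, put $Y_i=(X_{Di}-x)/\lambda$, $K_i=\lambda^{-k}K(Y_i)$, $q_i=q(Y_i)$, and

$$\hat{\mathcal L}(\beta)=\frac1n\sum_{i=1}^nK_i\,\ell(\hat V_i,\beta^\top q_i).$$

Let $\hat\beta(x)$ be any measurable global maximizer over the cube $\mathcal B=\{|\beta|_\infty\le M\}$, and let $\hat\eta_e(x)$ be its first coordinate. In the first tree, take $K_i=q_i=1$, which gives the maximum pseudo likelihood estimator. For $d=3$ and $p_e=1$, the criterion is that of [4].

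The *oracle* versions $\tilde{\mathcal L}$ and $\tilde\beta(x)$ use the true $V_i$ in place of $\hat V_i$. Both estimators aim at the vector $\beta^\circ(x)$ whose entry with multi-index $\nu$ is $\lambda^{|\nu|}\partial^\nu\eta_e(x)/\nu!$ if $|\nu|<s_e$, and zero otherwise.

## 4. Asymptotic behavior of the estimators

The orders of the bias and of the noise at edge $e$ are

$$\delta_e=\lambda_e^{s_e},\qquad \sigma_e=(n\lambda_e^{k_e})^{-1/2},$$

with $\delta_e=0$ and $\sigma_e=n^{-1/2}$ in the first tree. The effect of the earlier steps is measured by

$$\rho_e=n^{-1/2}+\sum_{f\prec e}(\delta_f+\sigma_f^2).$$

Note that $\sigma_f$ is squared. The averaging of first-step noise is familiar from two-step kernel regression [9,18]. Here it must be carried through all trees at once.

In this section, $J$ is a compact box in $O_D$, and bounds are uniform in $x\in J$ and $\beta\in\mathcal B$ unless $x$ is said to be fixed. Write $\eta_i=\eta_e(X_{Di})$.

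**Lemma 2.** *Under the conditions of Appendix* A, *the following hold for $k\ge0$.*

(a) *With probability tending to one, all coordinates of all $Z_i$, $\hat Z_i$ and $V_i$ are at most $4\ln n$ in absolute value. Moreover,*

$$\frac1n\sum_iK_i|\hat Z_i-Z_i|=\tilde O(n^{-1/2}+\sigma^2).$$

(b) *If $\varphi(v,t_0,t)$ is tame, then $n^{-1}\sum_iK_iY_i^\nu\varphi(V_i,\eta_i,\beta^\top q_i)$ has bounded expectation and differs from it by $O_p(\sigma\sqrt{\ln n})$.*

Let $\mathcal I(t)$ be the Fisher information for $t$ in the family $C_e$. Set $\Omega=\int Kqq^\top$, and let $K^*(y)$ be the first coordinate of $\Omega^{-1}q(y)K(y)$.

**Theorem 1.** *Let $e$ be an edge with $k\ge1$, and assume the conditions of Appendix* A.

(a) *One has*

$$\sup_{J}|\tilde\beta-\beta^\circ|=O_p(\delta+\sigma\sqrt{\ln n}), \tag{3}$$

$$\sup_{J}|\hat\beta-\tilde\beta|=\tilde O(\rho+\sigma^2+\rho^{1/2}\delta+\sigma\lambda^{1/2}). \tag{4}$$

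*In particular, $\sup_J|\hat\beta-\beta^\circ|\to0$ in probability.*

(b) *Suppose also that $\lambda+\rho/\sigma=O(n^{-\zeta})$ for some $\zeta>0$. Then* (3) *holds for $\hat\beta$. If furthermore $\delta=O(\sigma)$, then for each fixed $x\in O_D$,*

$$\sqrt{n\lambda^k}\,\{\hat\eta_e(x)-\eta_e(x)-B_n(x)\}\rightsquigarrow\mathcal N\left(0,\frac{\int K^{*2}}{\pi_D(x)\,\mathcal I\{\eta_e(x)\}}\right),$$

*where $B_n(x)=O(\delta)$ is deterministic. When $p_e=1$, $s_e=2$, $K$ is even and $\eta_e$ is twice continuously differentiable,*

$$B_n(x)=\frac{\lambda^2}2\int y^\top\nabla^2\eta_e(x)\,y\,K(y)\,dy+o(\lambda^2).$$

**Proof.** *Step 1: the oracle.* Let $\Gamma_j(t_0,t)$ be the expectation of $\partial_t^j\ell(V,t)$ when the true parameter is $t_0$. The margins of $V$ are logistic for every $t_0$, so tame functions of $V$ are uniformly integrable. By Scheffé's lemma, $\Gamma_j$ is therefore continuous. Integrating the first two $t$-derivatives of the copula density and using Fubini's theorem gives $\Gamma_1(t,t)=0$ and $\Gamma_2(t,t)=-\mathcal I(t)$.

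By Lemma 2(b), $\tilde{\mathcal L}$ converges uniformly in probability, together with its first two derivatives, to

$$\pi_D(x)\int K(y)\,\Gamma_0\{\eta_e(x),\beta^\top q(y)\}\,dy.$$

By (A3) and Jensen's inequality, the only maximizer of this function is the interior point $(\eta_e(x),0,\dots,0)$. The Hessian there is $-\pi_D(x)\mathcal I\{\eta_e(x)\}\Omega$, which is negative definite. By compactness, the maximum is well separated, uniformly in $x$.

Hence, with probability tending to one and for all $x\in J$, both $\tilde\beta$ and $\beta^\circ$ lie in a small ball around this point, on which the eigenvalues of $-\nabla^2\tilde{\mathcal L}$ exceed a positive constant. The same ball contains every maximizer of any criterion that is uniformly $o_p(1)$-close to $\tilde{\mathcal L}$.

Let $A=A(x)=-\mathrm E\nabla^2\tilde{\mathcal L}(\beta^\circ)$, which tends to $\pi_D(x)\mathcal I\{\eta_e(x)\}\Omega$. Whenever $K_i\ne0$, one has $|\beta^{\circ\top}q_i-\eta_i|\le C\delta$. The mean value theorem and Lemma 2(b) thus give

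$$-\nabla^2\tilde{\mathcal L}(\beta)=A+O_p(\sigma\sqrt{\ln n}+|\beta-\beta^\circ|), \tag{5}$$

$$\nabla\tilde{\mathcal L}(\beta^\circ)=T_n+O_p(\delta),\qquad T_n=\frac1n\sum_iK_iq_i\,\partial_t\ell(V_i,\eta_i). \tag{6}$$

As $T_n$ is centered, it is $O_p(\sigma\sqrt{\ln n})$. This proves (3), and then

$$\tilde\beta-\beta^\circ=A^{-1}\nabla\tilde{\mathcal L}(\beta^\circ)+O_p(\delta^2+\sigma^2\ln n). \tag{7}$$

*Step 2: the induction hypothesis.* The following will be shown by induction on the trees, for $e$ and each of its ancestors $f$. On any compact box $J'\subset O_{D_f}$,

$$\hat\eta_f(y)-\eta_f(y)=\frac1n\sum_{j=1}^n\Psi_f(y,X_j)+\tilde O(\rho_f+\delta_f+\sigma_f^2), \tag{8}$$

where the average on the right is $\tilde O(\sigma_f)$. The function $\Psi_f$ is deterministic, may depend on $n$, and satisfies $\mathrm E\Psi_f(y,X)=0$ and

$$\sup_{y,\omega}|\Psi_f(y,\omega)|=\tilde O(n\sigma_f^2),\quad \sup_y\mathrm E|\Psi_f(y,X)|=\tilde O(1),\quad \sup_\omega\int_{J'}|\Psi_f(y,\omega)|\,dy=\tilde O(1). \tag{9}$$

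The function $m(z,\gamma,t)=\ell\{G_e(z,\gamma),t\}$ is tame by Lemma 1. Its derivatives are thus $\tilde O(1)$ when $|z|_\infty\le4\ln n$ and $(\gamma,t)$ is bounded. By Lemma 2, for $j=0,1,2$,

$$\nabla^j\hat{\mathcal L}-\nabla^j\tilde{\mathcal L}=\tilde O\Big(n^{-1/2}+\sigma^2+\max_{i:K_i\ne0}|\hat\gamma_i-\gamma_i|\Big). \tag{10}$$

In the first tree the last term is absent. Step 1, which also applies when $k=0$, then yields (8) with $\Psi_f=0$.

Now assume (8)–(9) for all $f\prec e$. Because $D_f\subset D$, the observations with $K_i\neq0$ have $X_{D_fi}$ in a fixed compact box $J'\subset O_{D_f}$ for large $n$. Moreover, $\rho_f+\delta_f+\sigma_f^2\le\rho$. The maximum in (10) is therefore $\tilde O(\rho^{1/2})$, and the whole bound is $\tilde O(\epsilon)$ with $\epsilon=\rho^{1/2}+\sigma^2$. By (C2), $\epsilon$ decays polynomially. Step 1 now shows that $\hat\beta$ is an interior maximizer and that

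$$\hat\beta-\tilde\beta=\tilde O(\epsilon). \tag{11}$$

*Step 3: propagation of the errors.* Let $\mathcal D=\nabla\hat{\mathcal L}-\nabla\tilde{\mathcal L}$ and

$$w_f(x,X_i)=K_iq_i\,\partial_{\gamma_f}\partial_tm(Z_i,\gamma_i,\beta^{\circ\top}q_i)\,\mathbf 1(|Z_i|_\infty\le4\ln n),$$

so that $|w_f(x,X_i)|\le\tilde O(1)K_i$. In $\mathcal D(\beta^\circ)$, replace $\hat Z_i$ by $Z_i$ using Lemma 2(a). Next expand to first order in $\hat\gamma_i-\gamma_i$, which leaves a remainder $\tilde O(\rho)$, and insert (8). This gives

$$\mathcal D(\beta^\circ)=\sum_{f\prec e}\frac1{n^2}\sum_{i,j}w_f(x,X_i)\Psi_f(X_{D_fi},X_j)+\tilde O(\rho+\sigma^2).$$

Fix $f$ with $k_f\ge1$. The terms with $i=j$ contribute $\tilde O(\sigma_f^2)$ by (9). For the other terms, define

$$N_f(x,\omega)=\mathrm E\{w_f(x,X)\Psi_f(X_{D_f},\omega)\}.$$

Then $\mathrm EN_f(x,X)=0$, and

$$\sup|N_f|=\tilde O(\lambda^{-k_f}),\quad \sup_x\mathrm E|N_f(x,X)|=\tilde O(1),\quad \sup_\omega\int_J|N_f(x,\omega)|\,dx=\tilde O(1). \tag{12}$$

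For the first bound, integrate the kernel over the coordinates in $D\setminus D_f$, then use the local boundedness of $\pi_D$ and the third bound in (9). The second follows from the second bound in (9). For the third, integrate the kernel over $x$ and use the third bound in (9) again.

Bernstein's inequality, (12) and $k_f\le k-1$ imply

$$\frac1n\sum_jN_f(x,X_j)=\tilde O\{(n\lambda^{k_f})^{-1/2}\}=\tilde O(\sigma\lambda^{1/2}). \tag{13}$$

Let $\chi(\omega,\omega')$ be a coordinate of $w_f(x,\omega)\Psi_f(\omega_{D_f},\omega')-N_f(x,\omega')$. It has mean zero in each argument separately. For such a kernel, the exponential inequality in [12, Section 3] implies that for $u\ge1$, with probability at least $1-Ce^{-u}$,

$$\Big|\sum_{i\ne j}\chi(X_i,X_j)\Big|\le Cu^2\Big\{\|\chi\|_\infty+\big(n\|\mathrm E_1\chi^2\|_\infty+n\|\mathrm E_2\chi^2\|_\infty\big)^{1/2}+n(\mathrm E\chi^2)^{1/2}\Big\}.$$

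Here $\mathrm E_1$ and $\mathrm E_2$ integrate out one argument. By (9), $\|\chi\|_\infty$ and $\mathrm E\chi^2$ are $\tilde O(n^2\sigma^2\sigma_f^2)$, while the two partial expectations are $\tilde O\{n^3\sigma^2\sigma_f^2(\sigma^2+\sigma_f^2)\}$. With $u=C\ln n$, one finds

$$\frac1{n^2}\sum_{i\ne j}\chi(X_i,X_j)=\tilde O(\sigma\sigma_f)=\tilde O(\rho+\sigma^2). \tag{14}$$

Both (13) and (14) are uniform in $x$. Indeed, they hold simultaneously on any grid of polynomial size, and the summands are Hölder in $x$ with constants that are polynomial in $n$. Thus, with $N=\sum_fN_f$,

$$\mathcal D(\beta^\circ)=\frac1n\sum_jN(x,X_j)+\tilde O(\rho+\sigma^2). \tag{15}$$

*Step 4: closing the induction.* The likelihood equations give $\nabla\tilde{\mathcal L}(\hat\beta)-\nabla\tilde{\mathcal L}(\tilde\beta)=-\mathcal D(\hat\beta)$. By (3), (5), (11) and the case $j=2$ of (10),

$$A(\hat\beta-\tilde\beta)=\mathcal D(\beta^\circ)+\tilde O\{\epsilon(\delta+\sigma+\epsilon)\}.$$

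In view of (15),

$$\hat\beta-\tilde\beta=A^{-1}\frac1n\sum_jN(x,X_j)+\tilde O(\rho+\sigma^2+\rho^{1/2}\delta). \tag{16}$$

Together with (13), this proves (4).

Truncate the summand of $T_n$ at $|V_i|_\infty\le4\ln n$ and recenter it. By the Cauchy–Schwarz inequality, the centering constant is $O(n^{-2})$. Add $N$, multiply by $A^{-1}$, and call the first coordinate $\Psi_e$. Then (8) holds for $e$ by (6), (7) and (16), and the average in (8) is $\tilde O(\sigma)$. The bounds (9) follow from (12) and from the fact that the truncated summand is at most $\tilde O(1)K_i$. This completes the induction and proves (a).

*Step 5: the limit law.* Under the assumptions of (b), the right-hand side of (4) is $o_p(\delta+\sigma)$, which gives the first claim. Now fix $x$, suppose that $\delta=O(\sigma)$, and let $B_n(x)$ be the first coordinate of $A^{-1}\mathrm E\nabla\tilde{\mathcal L}(\beta^\circ)$.

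The difference $\nabla\tilde{\mathcal L}(\beta^\circ)-T_n$ has mean $O(\delta)$ and variance $O(\delta^2\sigma^2)$. By (7), $\hat\eta_e(x)-\eta_e(x)-B_n(x)$ thus equals the first coordinate of $A^{-1}T_n$, up to $o_p(\sigma)$. Lyapunov's theorem shows that $T_n/\sigma$ is asymptotically centered Normal with covariance $\pi_D(x)\mathcal I\{\eta_e(x)\}\int K^2qq^\top$, which yields the stated limit.

Finally, $\Gamma_1(t_0,t)=(t_0-t)\{\mathcal I(t_0)+o(1)\}$ as $t-t_0\to0$, locally uniformly. The bias formula follows from a second-order expansion of $\eta_e$, because $K^*=K$ in that case. □

**Corollary 1.** *Assume* (A1)–(A3), (B1)–(B2) *and* (C1), *and let $\lambda_e=n^{-1/(2s_e+k_e)}$. Theorem* 1(b) *applies if each ancestor $f$ with $k_f\ge1$ satisfies one of the following:*

(i) *$\lambda_f=n^{-1/(2s_f+k_f)}$ and $k_f/s_f<k_e/s_e$;*

(ii) *$\lambda_f=n^{-1/(s_f+k_f)}$ and* (1) *holds.*

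*If instead $\lambda_e=(\ln n/n)^{1/(2s_e+k_e)}$, the same conditions give $\sup_J|\hat\eta_e-\eta_e|=O_p\{(\ln n/n)^{s_e/(2s_e+k_e)}\}$.*

**Proof.** The order of $\delta_f+\sigma_f^2$ is $n^{-1/(2+k_f/s_f)}$ in case (i) and $n^{-1/(1+k_f/s_f)}$ in case (ii). Both are polynomially smaller than $n^{-1/(2+k_e/s_e)}$. □

When the exponents are equal, (i) holds at every edge. A single pass through the vine then gives the oracle limit law for each conditional edge.

## 5. Inference when the lower trees are rough

If (1) fails, the bound (4) no longer delivers the oracle rate. The stepwise fit can still serve as a starting point for a correction.

Fix $e$ with $k\ge1$ and $x\in O_D$, and take $\lambda_f=n^{-1/(2s_f+k_f)}$ for $e$ and its conditional ancestors. Given $X_D=y$, the distribution function of $(U_a,U_b)$ is a known function of the finite-dimensional vector

$$\xi(y)=\big(\eta_e(y),\ (\eta_f(y_{D_f}))_{f\prec e},\ (\Lambda^{-1}\{F_j(y_j)\})_{j\in D}\big).$$

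It has the form

$$H(u,v;\xi)=C_e\{F(u;\xi),G(v;\xi);\theta\},\qquad\theta=g_e^{-1}(\xi_1),$$

where $F$ and $G$ are obtained from (2). Put $\alpha(\xi)=1/\theta$. Call $\xi_0$ *admissible* if one of the following holds:

- $C_e$ is the Clayton family with $\theta>0$;
- $C_e$ is the Joe family with $\theta>1$;
- $C_e$ is the Frank family, and $\theta\ne0$ at $\xi_0$;
- $C_e$ is the Gumbel–Hougaard family with $\theta>1$, and $\theta$ is irrational at $\xi_0$.

The families in the lower trees need only satisfy (A1)–(A3).

The correction uses a statistic whose mean is insensitive to the nuisance coordinates of $\xi$ up to a high order. This idea goes back to projected scores [23] and higher-order Neyman orthogonality [6,15], where it is subject to nondegeneracy conditions. The point of the next lemma is that, for these copulas, an informative statistic of this kind exists at every order.

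**Lemma 3.** *Assume* (A1)–(A2), *and let $\xi_0$ be admissible. For each integer $r\ge1$, there are reals $c_0,\dots,c_N$ and rational points $w_1,\dots,w_N\in(0,1)^2$ such that*

$$c_0+\sum_{m=1}^Nc_mH(w_m;\xi)=\alpha(\xi)+O(|\xi-\xi_0|^{r+1}).$$

Let $\hat\xi$ be the estimate of $\xi(x)$ given by Section 3 and the empirical margins. Set $\varepsilon_n=n^{-\kappa}$, where

$$0<\kappa<\min_{f\preceq e,\ k_f\ge1}\ \min\Big\{\frac{s_f}{2s_f+k_f},\ \frac{\min(1,s_f)}{2s_e+k_e}\Big\}.$$

Let $W_i$ be the local polynomial weight, i.e., the first coordinate of $(\sum_jK_jq_jq_j^\top)^{-1}K_iq_i$, and set

$$\hat H(u,v)=\sum_iW_i\,\mathbf 1(\hat U_{ai}\le u,\ \hat U_{bi}\le v).$$

In the spirit of minimax linear estimation [8], consider

$$Q=\sup_{|\xi-\hat\xi|\le\varepsilon_n}\Big|c_0+\sum_{m\ge1}c_mH(w_m;\xi)-\alpha(\xi)\Big|+\sigma\sum_{m\ge1}|c_m|.$$

Enumerate the finite lists of rational coefficients and points, and choose the first for which $Q$ is within $\sigma$ of its infimum. Define $\check\theta_e(x)$ by

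$$1/\check\theta_e(x)=c_0+\sum_{m\ge1}c_m\hat H(w_m).$$

If any of these quantities is undefined, keep the stepwise estimate.

**Theorem 2.** *Assume* (A1)–(A3), (B1)–(B2) *and* (C1). *If $\xi(x)$ is admissible, then for arbitrary exponents $s_f>0$,*

$$\check\theta_e(x)-\theta_e(x)=O_p\big(n^{-s_e/(2s_e+k_e)}\big).$$

*This remains true if the functions $\eta_f$ vary with $n$, provided that the constants in* (B2) *stay fixed and $\xi(x)$ stays within $\varepsilon_n$ of a fixed admissible $\xi_0$.*

**Proof.** The bounds in Theorem 1(a) depend on the functions $\eta_f$ only through the constants in (B2). They imply $\hat\xi-\xi(x)=o_p(\varepsilon_n)$. By the choice of $\kappa$, the vectors $\xi_i=\xi(X_{Di})$ with $K_i\ne0$ are within $o(\varepsilon_n)$ of $\xi(x)$. With probability tending to one, the ball in the definition of $Q$ therefore contains all these $\xi_i$ and lies within $3\varepsilon_n$ of $\xi_0$.

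Apply Lemma 3 with $(r+1)\kappa\ge1/2$, and approximate its coefficients by rationals. This gives $\inf Q=O_p(\sigma)$. For the selected list, it follows that $\sum_{m\ge1}|c_m|=O_p(1)$ and that the supremum in $Q$ is $O_p(\sigma)$.

By Lemma 2(b), $\sum|W_i|=O_p(1)$ and $\sum W_i^2=O_p(\sigma^2)$. Given $X_{D1},\dots,X_{Dn}$, the weights are fixed and the pairs $(U_{ai},U_{bi})$ are independent. Symmetrization and Dudley's entropy bound for the Vapnik–Červonenkis class of quadrants [14] show that the conditional expectation of

$$\sup_{u,v}\Big|\sum_iW_i\{\mathbf 1(U_{ai}\le u,U_{bi}\le v)-H(u,v;\xi_i)\}\Big|$$

is at most $C(\sum W_i^2)^{1/2}$.

Passing to ranks replaces $u$ and $v$ by uniform order statistics, which moves them by $O_p(n^{-1/2})$, uniformly. The functions $H(\cdot\,;\xi_i)$ with $K_i\neq0$ are uniformly Lipschitz by Lemma 1(b). Hence

$$\sup_w\Big|\hat H(w)-\sum_iW_iH(w;\xi_i)\Big|=O_p(\sigma).$$

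As $\sum W_i=1$, these bounds yield

$$1/\check\theta_e(x)=\sum_iW_i\Big\{c_0+\sum_{m\ge1}c_mH(w_m;\xi_i)\Big\}+O_p(\sigma)=\sum_i\frac{W_i}{\theta_e(X_{Di})}+O_p(\sigma).$$

The weights reproduce polynomials of degree $p_e$, and $1/\theta_e$ is $s_e$-Hölder near $x$. The last sum is thus $1/\theta_e(x)+O_p(\delta)$. Since $\delta=\sigma=n^{-s_e/(2s_e+k_e)}$, the result follows by taking reciprocals. □

## 6. Optimality of the rates

The first part of the next result shows that the pointwise rate in Corollary 1 and Theorem 2 cannot be improved. The second shows that Theorem 2 needs some restriction on the family.

**Proposition 1.** (a) *Fix a model satisfying* (A1)–(A3) *and* (B1)–(B2), *an edge $e$ with $k\ge1$, and $x\in O_D$. There are $c>0$ and a sequence of models, differing from it only in $\eta_e$ and satisfying* (B2) *with fixed constants, with the following property. For large $n$, every estimator of $\eta_e(x)$ errs by at least $c\,n^{-s_e/(2s_e+k_e)}$, with probability at least $1/4$, under the fixed model or the $n$th model.*

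(b) *Consider the vine with edges $12,13,14,23|1,24|1,34|12$, uniform margins and Farlie–Gumbel–Morgenstern (FGM) pair-copulas. Let the second-tree functions range over a Hölder ball of exponent $t\le1$, and $\eta_{34|12}$ over one of exponent $s$. If $x_2\ne1/2$, no estimator of $\theta_{34|12}(x_1,x_2)$ converges faster than $n^{-4t}$ uniformly over this class. The oracle rate is thus unattainable when $t<s/(8s+8)$.*

**Proof.** (a) This is Le Cam's two-point argument. Let $\lambda=n^{-1/(2s+k)}$, and let $\varphi$ be smooth with support in $[-1,1]^k$ and $\varphi(0)=1$. For $\tau\in[0,1]$, let $p_\tau$ be the copula density obtained by adding $2c\tau\lambda^s\varphi\{(\cdot-x)/\lambda\}$ to $\eta_e$. By Lemma 1(a), with $Z$ now denoting the full vector,

$$|\partial_\tau\ln p_\tau|\le Cc\lambda^s(1+|Z|)^C\,\mathbf 1(|X_D-x|_\infty\le\lambda).$$

The law of $X_D$ does not depend on $\tau$. Since every edge but the last is a parent, $D$ can be enlarged to $\{1,\dots,d\}$ one index at a time, with Lemma 1(b) applicable at each step. Each new coordinate of $Z$ thus has conditional moments that are polynomially bounded in the preceding ones. All conditional moments of $Z$ given $X_D$ are therefore bounded near $x$, and

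$$\int(\sqrt{p_1}-\sqrt{p_0})^2\le\frac14\int_0^1\mathrm E_\tau(\partial_\tau\ln p_\tau)^2\,d\tau\le Cc^2\lambda^{2s+k}=Cc^2/n.$$

For small $c$, the two laws of the sample are within $1/2$ in total variation, while their values of $\eta_e(x)$ differ by $2c\lambda^s$.

(b) The construction adapts the moment matching used in variance function estimation [20,22]. The FGM density is $1+\theta\phi(u)\phi(v)$ with $\phi(u)=1-2u$. Take independence copulas in the first tree, and let $\lambda=1/(4n^2)$ and $\varepsilon=\lambda^t$. For independent symmetric signs $\omega_j$, set

$$\vartheta(u)=\varepsilon\sum_{j\in\mathbb Z}\omega_jB(u/\lambda-j),\qquad B(y)=\cos(\pi y/2)\,\mathbf 1(|y|\le1).$$

These functions have bounded $t$-Hölder norms, and $\varepsilon$ can be multiplied by a constant to fit any given ball. Furthermore, $\mathrm E\vartheta(u)=0$ and $\mathrm E\vartheta(u)^2=\varepsilon^2$.

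The model $\theta_{23|1}=\theta_{24|1}=\vartheta$, $\theta_{34|12}=0$ has density

$$\{1+\vartheta(u_1)\phi(u_2)\phi(u_3)\}\{1+\vartheta(u_1)\phi(u_2)\phi(u_4)\}.$$

Its average over the signs is $1+\varepsilon^2\phi(u_2)^2\phi(u_3)\phi(u_4)$. This is the density of the model with $\theta_{23|1}=\theta_{24|1}=0$ and $\theta_{34|12}=\varepsilon^2\phi(u_2)^2$.

With probability at least $1-2n^2\lambda=1/2$, the first coordinates of the observations are pairwise more than $2\lambda$ apart. They then involve disjoint sets of signs, so the averaged likelihood of the sample equals its likelihood under the second model. The total variation distance is thus at most $1/2$, whereas the targets differ by $\varepsilon^2\phi(x_2)^2$, which is of order $n^{-4t}$. □

The alternatives in part (a) are covered by the last sentence of Theorem 2, so the upper and lower bounds refer to the same local class.

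## 7. Conclusion and discussion

Under the conditions of Appendix A, stepwise local likelihood is consistent in every tree of a non-simplified PCC, uniformly on interior compact sets. Under (1) and with suitable bandwidths, estimating the margins and the lower trees has no first-order cost. This settles, for smooth one-parameter families, the questions on limit laws and larger vines raised in [4].

Already for $d=3$, Theorem 1 allows unbounded scores, concerns the maximizer rather than an unspecified root, and weakens the bandwidth condition of [4] from $n\lambda^{2+\zeta}\to\infty$ to $n\lambda^{1+\zeta}\to\infty$. The two sets of assumptions are not nested, however. More derivatives of the copula density, a Lipschitz kernel and a known bound $M$ are required here.

The vine and the families are taken as given, and the bandwidths are deterministic. Theorem 2 concerns rates only: its constant may be large, and its tuning uses $s_e$ and lower bounds on the other exponents. It does not cover elliptical copulas at edge $e$, or Gumbel–Hougaard copulas with a rational parameter.

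## Appendix A

Conditions (A1)–(C1) apply to all edges, whereas (C2) refers to the edge $e$ under study.

(A1) The link $g_f$ is a smooth diffeomorphism from the open parameter interval onto $\mathbb R$, and $\ell_f$ is tame.

(A2) For $t$ in any compact set, $\ell_f(z_1,z_2,t)\le C\{1+\min(|z_1|,|z_2|)\}^C$.

(A3) Each family is identifiable and has positive Fisher information.

(B1) Each $F_j$ is continuous and has a continuous positive density on an open interval $O_j$.

(B2) Each $\eta_f$ is measurable, with $|\eta_f|\le M_0<M$. If $k_f\ge1$, it is $s_f$-Hölder on $O_{D_f}$ for some $s_f>0$. That is, its derivatives up to order $\lceil s_f\rceil-1$ are bounded, and those of that order are Hölder with exponent $s_f-\lceil s_f\rceil+1$.

(C1) Each kernel is a Lipschitz probability density supported in $[-1,1]^{k_f}$, and $p_f\ge\lceil s_f\rceil-1$.

(C2) One has $\lambda_e\to0$. For some $\zeta>0$, $\sigma_f=O(n^{-\zeta})$ for all $f\preceq e$, and $\lambda_f=O(n^{-\zeta})$ for all $f\prec e$ with $k_f\ge1$.

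**Lemma 4.** *With any link as in* (A1), *conditions* (A1)–(A3) *hold for the Gaussian, Student (with fixed degrees of freedom), Frank, FGM ($|\theta|<1$), Clayton ($\theta>0$), Gumbel–Hougaard ($\theta>1$) and Joe ($\theta>1$) families.*

## Appendix B

Lemmas 1–4 are proved below, along with an auxiliary result.

**Proof of Lemma 1.** For (a), it suffices by (2) to show that $\ln h$ and $\ln(1-h)$ are tame, where

$$h(y,z,t)=\int_{-\infty}^yp(w)\,dw,\qquad p(w)=e^{\ell(w,z,t)}\Lambda'(w).$$

The other partial derivative of the copula is treated symmetrically.

Restrict $t$ to a compact set, and let $R=2+|y|+|z|$. As $\ln p$ is tame, its slope on $[y-1,y]$ is at most $R^C$ in absolute value. Hence

$$h\ge e^{-1}R^{-C}p(y)\ge\exp(-R^{C'}).$$

A derivative of $h$ that involves $y$ equals $p(y)$ times a tame function, so it is bounded by $R^Ch$.

By (A2), $p(w)\le\exp(R^C-|w|)$. One may thus differentiate under the integral sign, and any other derivative has the form $\int_{-\infty}^y\varphi p$ with $\varphi$ tame. The range $|w|\le R^N$ contributes at most a power of $R$ times $h$. For large $N$, the remaining range contributes at most $\exp(-R^{C'})\le h$.

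Thus $|\ln h|$ and all ratios $\partial^\nu h/h$ are polynomially bounded, and $\ln h$ is tame. The same argument applies to $1-h=\int_y^\infty p$.

For (b), differentiate (2) repeatedly. The conditional density is a product of pair-copula densities, each having one argument whose logit is a tame function of $Z_{D'\cup j}$ and of bounded parameters. Condition (A2) gives the bound.

For (c), note that $\pi_D$ is a product of marginal and pair-copula densities, all continuous and positive on $O_D$. □

**Proof of Lemma 2.** The first claim holds because the coordinates of $Z_i$ and $V_i$ are logistic and $|\hat Z_{ji}|\le\ln n$.

Let $v_{ji}=U_{ji}(1-U_{ji})$. Given $U_{ji}$, its rank minus one is binomial. By Bernstein's inequality and a union bound, with probability tending to one,

$$|\hat U_{ji}-U_{ji}|\le C\{(v_{ji}\ln n/n)^{1/2}+\ln n/n\}\quad\text{for all }i,j.$$

If $nv_{ji}\ge(\ln n)^2$, this is eventually at most $v_{ji}/2$, and the mean value theorem gives $|\hat Z_{ji}-Z_{ji}|\le C\{\ln n/(nv_{ji})\}^{1/2}$. Otherwise, use $|\hat Z_{ji}-Z_{ji}|\le5\ln n$. In both cases,

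$$|\hat Z_{ji}-Z_{ji}|\le C(\ln n)^2\epsilon_{ji},\qquad\epsilon_{ji}=\min\{1,(nv_{ji})^{-1/2}\}.$$

When $K_i\neq0$, $v_{ji}$ is bounded away from zero for $j\in D$. For $j=a,b$, the conditional density of $U_{ji}$ given $X_{Di}$ is then bounded by Lemma 1(b). Thus $\mathrm E(K_i\epsilon_{ji})=O(n^{-1/2})$, while $0\le K_i\epsilon_{ji}\le Cn\sigma^2$. Bernstein's inequality yields $n^{-1}\sum_iK_i\epsilon_{ji}\le C(n^{-1/2}+\sigma^2\ln n)$ on a grid of polynomial size. The bound extends to $J$ because $K$ is Lipschitz.

For (b), recall that $V_i$ has logistic margins given $X_{Di}$. The expectation is therefore bounded, and truncation at $|V_i|_\infty\le4\ln n$ changes it by $O(n^{-2})$. The truncated summands have variance $O(n\sigma^2)$ and size $\tilde O(n\sigma^2)$, and they are Lipschitz in $(x,\beta)$ with polynomial constants. As $\sigma=O(n^{-\zeta})$, Bernstein's inequality on a grid completes the proof. □

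A function on $(0,1)^2$ is said to have *finite rank* if it is a finite sum of products of a continuous function of $u$ and a continuous function of $v$. These functions form an algebra.

**Lemma 5.** *Let $S(u,v)=W(v)\{A(u)+B(v)\}>0$, where $W>0$, $A$ and $B$ are continuous, and $A$ and $B$ are strictly monotone. Let $\phi_1,\dots,\phi_N$ be distinct functions of the form $L\mapsto L^le^{j\alpha L}$, with integers $j,l\ge0$ and a fixed irrational $\alpha$. If $R_1,\dots,R_N$ have finite rank and $\sum_mR_m\phi_m(\ln S)\equiv0$, then all $R_m$ vanish.*

**Proof.** The functions $R_m(u,\cdot)$ lie in a finite-dimensional space of continuous functions. Within any given interval, choose a subinterval $I$ on which the restriction of this space has minimal dimension $n_0$. By continuity, it is enough to show that all $R_m$ vanish on $(0,1)\times I$, and one may suppose that $n_0\ge1$.

A basis $\psi=(\psi_1,\dots,\psi_{n_0})$ on $I$ remains independent on every subinterval. One can thus choose $N$ disjoint groups of $n_0$ points $v_i\in I$ such that the vectors $\psi(v_i)$ form a basis of $\mathbb R^{n_0}$ within each group. Write $R_m(u,v)=a_m(u)^\top\psi(v)$, with $a_m$ continuous, and put

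$$L_i(w)=\ln W(v_i)+\ln\{w+B(v_i)\}.$$

At $w=A(u)$, the vector $(a_1(u),\dots,a_N(u))$ is annihilated by the square matrix with rows $\phi\{L_i(w)\}\otimes\psi(v_i)$. The determinant of this matrix is analytic in $w$.

Suppose that it vanishes identically. Continue it analytically around the distinct points $-B(v_i)$. It then still vanishes when each $L_i$ is replaced by $L_i+2\pi\mathrm i\,\nu_i$, for arbitrary integers $\nu_i$. For fixed $L$, the vectors $\phi(L+2\pi\mathrm i\nu)$, $\nu\in\mathbb Z$, span $\mathbb C^N$. Indeed, the numbers $e^{2\pi\mathrm ij\alpha}$ are distinct, so the sequences $\nu^le^{2\pi\mathrm ij\alpha\nu}$ are linearly independent.

By multilinearity, the matrix with rows $z_i\otimes\psi(v_i)$ is then singular for all $z_i\in\mathbb C^N$. This is false when $z_i$ is the $m$th unit vector on the $m$th group. The zeros of the determinant are therefore isolated, and all $a_m$ vanish by continuity. □

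**Proof of Lemma 3.** Let $P$ be a linear combination of partial derivatives in $\xi$ of order at most $r$, evaluated at $\xi_0$. Suppose that $P1=0$ and that $PH(w;\cdot)=0$ for all rational $w$, hence for all $w$. It is enough to show that $P\alpha=0$. By duality, the Taylor polynomial of order $r$ of $\alpha$ then lies in the span of those of $1$ and the $H(w;\cdot)$.

The four families can be written as follows.

| Family | $H$ | $S$ |
|---|---|---|
| Frank | $-\alpha\ln S$ | $1+(e^{-\theta F}-1)(e^{-\theta G}-1)/(e^{-\theta}-1)$ |
| Joe | $1-S^{\alpha}$ | $1-\{1-(1-F)^\theta\}\{1-(1-G)^\theta\}$ |
| Clayton | $S^{-\alpha}$ | $F^{-\theta}+G^{-\theta}-1$ |
| Gumbel–Hougaard | $\exp(-S^\alpha)$ | $(-\ln F)^\theta+(-\ln G)^\theta$ |

Let a subscript $0$ denote evaluation at $\xi_0$. As $F$ and $G$ are strictly increasing, $S_0$ has the form required in Lemma 5; in the first two rows, factor out the function of $v$. Set

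$$L=\ln S_0,\qquad\Delta=\alpha-\alpha_0,\qquad Y=(S/S_0)^\alpha,$$

so that $S^\alpha=e^{\alpha_0L}e^{\Delta L}Y$. All $\xi$-derivatives of $S$ have finite rank. At $\xi_0$, a derivative of order at most $r$ of a smooth function of $(\alpha,S/S_0)$ is a polynomial of degree at most $r$ in the ratios $\partial^\nu S/S_0$, with constant coefficients. It therefore has finite rank after multiplication by $S_0^r$. This justifies each use of Lemma 5 below.

*Frank.* Here $(P\alpha)L+P\{\alpha\ln(S/S_0)\}\equiv0$, and Lemma 5 gives $P\alpha=0$.

*Joe.* Here $\sum_{l\le r}L^lP(\Delta^lY)/l!\equiv0$, so $P(\Delta Y)\equiv0$. By Lemma 1(a), each $\xi$-derivative of $F$ of positive order is bounded by $F(1-F)$ times a polynomial in $|\Lambda^{-1}(u)|$. By the bound in Lemma 1(b), $F(1-F)\le Cu(1-u)$. These derivatives thus vanish at both ends of $(0,1)$, and likewise for $G$. As $u,v\to0$, it follows that $Y\to1$ and that its derivatives tend to zero. Hence $P\Delta=0$.

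*Clayton.* In the same way, $P(\Delta/Y)\equiv0$. Letting $u,v\to1$ gives $P\Delta=0$.

*Gumbel–Hougaard.* Expanding the exponential, one finds

$$0=\exp(e^{\alpha_0L})\,PH=\sum_{j=0}^r\frac{(-1)^j}{j!}\,e^{j\alpha_0L}\,P\{(e^{\Delta L}Y-1)^j\}.$$

The last factor is a polynomial in $L$. As $\alpha_0$ is irrational, Lemma 5 shows that its coefficients vanish. Thus $P\{(e^{\Delta z}Y-1)^j\}=0$ for all real $z$ and $j\le r$, and this is automatic for $j>r$.

By the binomial theorem, $P(e^{j\Delta z}Y^j)=0$ for all $j\ge0$. Differentiation at $z=0$ gives $P(\Delta Y^j)=0$ for $j\ge1$. This expression is a polynomial in $j$, because $Y=1$ at $\xi_0$. It therefore also vanishes at $j=0$, so $P\Delta=0$.

Since $P1=0$, one has $P\alpha=P\Delta=0$ in the last three cases as well. □

**Proof of Lemma 4.** In each family, Kendall's tau has a positive derivative in the parameter, which implies (A3). All families are exchangeable, so for (A2) it suffices to bound the density in terms of one argument. The Frank and FGM densities are smooth and positive on the closed square, which settles these cases.

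The function $\ln(1+e^z)$ is tame. So are $\ln u$ and $\ln(1-u)$ at $u=\Lambda(z)$, as well as $\ln(e^\varphi+e^\psi)$ for tame $\varphi,\psi$. The function $\ln(-\ln u)$ is tame too: this is clear for $z\le0$, and for $z\geq0$ it equals $-z$ plus a smooth function of $e^{-z}\in[0,1]$. Finally, $\ln(e^y-1)$ has bounded derivatives for $y\ge\ln2$, so $\ln(u^{-\theta}+v^{-\theta}-1)$ is tame.

Put $\bar u=1-u$, $\bar v=1-v$, $x=-\ln u$ and $y=-\ln v$. Let $S=(\bar u\bar v)^\theta(\bar u^{-\theta}+\bar v^{-\theta}-1)$ and $A=(x^\theta+y^\theta)^{1/\theta}$. The Clayton, Joe and Gumbel–Hougaard densities are, respectively,

$$(1+\theta)(uv)^{-1-\theta}(u^{-\theta}+v^{-\theta}-1)^{-2-1/\theta}\le(1+\theta)v^{-1-\theta},$$

$$S^{1/\theta-2}(\bar u\bar v)^{\theta-1}(\theta-1+S)\le\theta\,\bar v^{-\theta},$$

$$e^{-A}(uv)^{-1}(xy)^{\theta-1}A^{1-2\theta}(A+\theta-1)\le v^{-1}\{1+(\theta-1)/\bar v\}.$$

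These bounds give (A2). Condition (A1) follows from the preceding rules, noting that $A$ is tame because $\ln A$ is tame and $A\le x+y$.

For the elliptical families, let $T=\Phi^{-1}\circ\Lambda$. Here $\Phi$ is the standard Normal distribution function in the Gaussian case, and has density proportional to $\cosh^{-\nu}$ in the Student case with $\nu$ degrees of freedom. Then $T'=\mu(T)$, where $\mu(t)=\Phi(t)\Phi(-t)/\Phi'(t)$ is smooth and even. For $t\ge0$, $\mu(t)/\Phi(t)$ equals

$$\int_0^\infty e^{-ty-y^2/2}\,dy\qquad\text{or}\qquad\int_0^\infty(\cosh y+\tanh t\,\sinh y)^{-\nu}\,dy.$$

Thus $\mu$ and all its derivatives are bounded, and $T$ is tame.

Write $T_j=T(z_j)$. The Gaussian log-density is quadratic in $(T_1,T_2)$ and at most $C+T_2^2/2$. The Student density is a smooth positive function of $\theta$ times

$$Q^{-(\nu+2)/2}(\cosh T_1\cosh T_2)^{\nu+1},\qquad Q=1+\frac{\sinh^2T_1-2\theta\sinh T_1\sinh T_2+\sinh^2T_2}{1-\theta^2}.$$

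Locally uniformly in $\theta$, $Q$ is of exact order $\cosh^2T_1+\cosh^2T_2$, and its derivatives in $(T_1,T_2,\theta)$ are $O(Q)$. The log-density is therefore tame, and the density is at most $C\cosh^{\nu+1}T_2$. □
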